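# Overlap Group Lasso for Variable Selection: Rate and Exact Zeros from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** - Cheng and Bai showed that their overlap group Lasso estimates a fixed number of coefficients at the rate $N^{-1/2}$ and removes the variables that do not contribute with probability tending to one. Proofs of such results usually establish the rate and then analyze optimality conditions. We obtain both conclusions from one comparison of cost values, without optimality conditions. The noise is iid with zero mean and finite variance, and is independent of the inputs. As in the original proof, positivity of the normalized Gram matrix is understood uniformly: its eigenvalues stay away from zero and infinity in probability. Two examples show that positivity for each $N$ separately is not enough.

## 1. Introduction

A nonlinear model is much easier to identify once its superfluous variables are discarded. In a basis expansion, discarding a variable means setting to zero every coefficient whose basis function involves it. One basis function may involve several variables, so these groups of coefficients overlap. Cheng and Bai [3] penalize each group by its Euclidean norm, with weights of the adaptive Lasso type [13]. Their main result, Theorem 2.1 of [3], says that the estimate is $\sqrt N$-consistent and that the superfluous groups vanish exactly with probability tending to one.

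The system is

$$y(k)=f(x_1(k),\dots,x_q(k))+v(k),\qquad k=1,\dots,N, \tag{1}$$

where $v(k)$ is iid with zero mean and variance $\sigma^2<\infty$. As in [3], the noise is independent of the input sequence $x(k)=(x_1(k),\dots,x_q(k))^T$. Regressors that contain past outputs are treated at the end of Section 2.

The goal of this paper is a simpler proof of that theorem, under the eigenvalue bounds implicit in its original proof. The shortest argument we know for a result of this type is that of Amann and Schneider [1], for groups of size one. It compares the cost at the estimate with the cost at the true parameter to get the rate. It then differentiates the cost and inserts the rate into the stationarity equation to get the zeros. We show that this second stage can be dropped. The comparison remains valid when the true parameter is replaced by a suitable projection of the estimate, and it then gives the zeros directly, whatever the overlap.

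## 2. Projection approach

Following [3], assume

$$f(x)=\sum_{j=1}^M\beta_j^*\phi_j(x), \tag{2}$$

with known basis functions $\phi_j$ and with $M$, $q$ and $\beta^*$ fixed. Let $S_i=\{j:\phi_j\text{ involves }x_i\}$. For instance, the basis $x_1,\ x_2,\ x_1x_2$ gives $S_1=\{1,3\}$ and $S_2=\{2,3\}$. In what follows, the $S_i$ may be any subsets of $\{1,\dots,M\}$ and need not cover it.

Write $\|\cdot\|$ for the Euclidean norm and $b_S$ for the part of a vector $b$ indexed by $S$. The contributing and the redundant groups are indexed by

$$H_c=\{i:\beta^*_{S_i}\ne0\},\qquad H_r=\{i:\beta^*_{S_i}=0\}.$$

In matrix form the data satisfy $Y=\Phi\beta^*+V$, where $\Phi_{kj}=\phi_j(x(k))$. Let $\hat\beta$ be the least squares estimate. The overlap group Lasso estimate $\beta$ minimizes

$$J(b)=\frac12\|Y-\Phi b\|^2+N\sum_{i=1}^q\lambda_{Ni}\|b_{S_i}\|,\qquad \lambda_{Ni}=\frac{N^{-\epsilon}}{\|\hat\beta_{S_i}\|}. \tag{3}$$

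If $\hat\beta_{S_i}=0$, the weight is infinite. As usual, this imposes $b_{S_i}=0$, and the term then counts as zero. When $\Phi^T\Phi>0$ the minimizer exists and is unique, since $J$ is continuous, coercive and strictly convex on the subspace where it is finite.

Let $\alpha_1$ and $\alpha_2$ be the smallest and largest eigenvalues of $\frac1N\Phi^T\Phi$. They depend on $N$ and may be random. The hypothesis printed in [3] is $\frac1N\Phi^T\Phi>0$. We read it uniformly in $N$, that is,

$$1/\alpha_1=O_P(1),\qquad \alpha_2=O_P(1), \tag{4}$$

where $O_P(1)$ means bounded in probability. The proof in [3] uses a uniform lower bound when the quadratic term dominates in its equation (9). It uses a uniform upper bound when the first two terms of its equation (10) are taken to be bounded. Section 3 shows that the theorem is false if either bound is simply omitted. The upper bound can be relaxed, however, as in the following statement.

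**Theorem 2.1** *Consider the system (1)–(2) and the cost function (3) with $1/2<\epsilon<1$. Assume $\frac1N\Phi^T\Phi>0$ and $1/\alpha_1=O_P(1)$. Then, as $N\to\infty$:*

1) *$\beta-\beta^*=O_P(N^{-1/2})$.*

2) *If also $\alpha_2=O_P(1)$, or merely $\alpha_2/\alpha_1=o_P(N^{2-2\epsilon})$, then*

$$\mathrm{Prob}\{\beta_{S_i}=0\text{ for all }i\in H_r\}\to1.$$

**Proof:** Give $\mathbb R^M$ the inner product $\langle a,b\rangle=\frac1N a^T\Phi^T\Phi b$. Its norm satisfies $\sqrt{\alpha_1}\|b\|\le\|b\|_\Phi\le\sqrt{\alpha_2}\|b\|$. Put

$$\delta=\|\hat\beta-\beta^*\|_\Phi+\frac1{\sqrt{\alpha_1}}\sum_{i\in H_c}\lambda_{Ni}.$$

The vector $\Phi(\hat\beta-\beta^*)$ is the Euclidean projection of $V$ onto the column space of $\Phi$, which is independent of $V$. Hence $E\|\hat\beta-\beta^*\|_\Phi^2\le M\sigma^2/N$. In particular $\hat\beta\to\beta^*$ in probability, so $\lambda_{Ni}=O_P(N^{-\epsilon})$ for $i\in H_c$. Therefore $\delta=O_P(N^{-1/2})$. We work on the event $\delta<\infty$, whose probability tends to one.

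The subspace $L=\{b:b_{S_i}=0\text{ for all }i\in H_r\}$ contains $\beta^*$. Let $c$ be any point of $L$ such that

$$\langle\beta-c,\ c-\beta^*\rangle=0. \tag{5}$$

Up to a constant, $\frac1{2N}\|Y-\Phi b\|^2$ equals $\frac12\|b-\hat\beta\|_\Phi^2$. So $J(\beta)\le J(c)$ reads

$$\frac12\|\beta-c\|_\Phi^2+\sum_{i\in H_r}\lambda_{Ni}\|\beta_{S_i}\|\ \le\ \langle\beta-c,\ \hat\beta-c\rangle+\sum_{i\in H_c}\lambda_{Ni}\big(\|c_{S_i}\|-\|\beta_{S_i}\|\big).$$

By (5), the inner product equals $\langle\beta-c,\hat\beta-\beta^*\rangle$. Each difference in the last sum is at most $\|\beta-c\|\le\|\beta-c\|_\Phi/\sqrt{\alpha_1}$. The Cauchy–Schwarz inequality now gives

$$\boxed{\ \frac12\|\beta-c\|_\Phi^2+\sum_{i\in H_r}\lambda_{Ni}\|\beta_{S_i}\|\ \le\ \delta\,\|\beta-c\|_\Phi.\ } \tag{6}$$

(1) Take $c=\beta^*$. Then (6) gives $\|\beta-\beta^*\|_\Phi\le2\delta$, so $\|\beta-\beta^*\|\le2\delta/\sqrt{\alpha_1}=O_P(N^{-1/2})$.

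(2) Take for $c$ the $\langle\cdot,\cdot\rangle$-orthogonal projection of $\beta$ onto $L$. It satisfies (5) because $c-\beta^*\in L$. Let $s=\sum_{i\in H_r}\|\beta_{S_i}\|$. Setting the redundant groups of $\beta$ to zero gives a point of $L$ within Euclidean distance $s$ of $\beta$. Since $c$ is the nearest point of $L$ in $\|\cdot\|_\Phi$, we have $\|\beta-c\|_\Phi\le\sqrt{\alpha_2}\,s$. Also $\|\hat\beta_{S_i}\|\le\|\hat\beta-\beta^*\|\le\delta/\sqrt{\alpha_1}$ for $i\in H_r$. By the definition of the weights and (6),

$$s\ \le\ \frac{N^\epsilon\delta}{\sqrt{\alpha_1}}\sum_{i\in H_r}\lambda_{Ni}\|\beta_{S_i}\|\ \le\ \Big(N^\epsilon\delta^2\sqrt{\alpha_2/\alpha_1}\Big)\,s.$$

The factor in parentheses is $O_P(N^{\epsilon-1})\sqrt{\alpha_2/\alpha_1}=o_P(1)$. Whenever it is below one, $s=0$. ∎

Some comments on the result and on earlier work follow.

- By part 1), the contributing groups are nonzero with probability tending to one. Together, the two parts show that exactly the right groups are selected.

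- For stationary ergodic inputs with $E\phi_j(x(k))^2<\infty$, the printed hypothesis of [3] already implies (4). Indeed, $\frac1N\Phi^T\Phi$ converges almost surely to its mean $R$. If $a^TRa=0$ for some $a\ne0$, then $\Phi a=0$ almost surely for every $N$, which contradicts positivity. This case includes the simulation in [3].

- The bound $\alpha_2$ is applied only to a vector supported on the redundant groups. It may therefore be computed from the corresponding columns of $\Phi$ alone.

- The proof in [3] follows the scheme of Fan and Li [6], as does that of Wang and Leng [12] for disjoint groups. It first confines the minimizer to a ball of radius $O(N^{-1/2})$. It then differentiates $J$ in one coordinate and estimates the noise term, the estimation error, and the penalty terms of all groups containing that coordinate. Related theorems have been proved through limits of the rescaled cost or through optimality conditions. See [13] for single coefficients, [2, 11] for disjoint groups, and [5, 9] for overlapping structures with other weights.

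- The closest proof is that of [1, Proposition 3 and Theorem 6]. The case $c=\beta^*$ of (6) is the standard basic inequality for the Lasso, used just as in [1], so part (1) of our proof is not new. The simplification is that part (2) is the same inequality. It needs no derivative or subgradient of the penalty, no bound on the gradient of the loss at $\beta$, and no appeal to part (1). The overlap requires no separate treatment.

- Comparing a minimizer with its nearest point in a set is the idea behind the exact penalty principle [4, Proposition 2.4.3]. Projecting in $\|\cdot\|_\Phi$ is the classical partialling out of regressors [7]. Cost comparisons have also been used to prove sparsity for nonconvex penalties. In [8] the redundant coefficients are set to zero after a rate has been established, and to our recollection [10] uses an orthogonal splitting of the regressors for the SCAD penalty. Merely setting coefficients to zero leaves the cross term in (5) to be estimated, whereas projecting makes it vanish. We have not found this used to derive both conclusions from one inequality. No result of the cited works is needed in the proof.

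The systems in [3] also include NARX models. There $x(k)$ contains past outputs and so depends on past noise. Inequality (6) is deterministic, so only the bound on the least squares error has to be checked again.

**Theorem 2.2** *Consider (1)–(3) with $1/2<\epsilon<1$ and $\frac1N\Phi^T\Phi>0$, and assume (4). In place of independence between the noise and the inputs, assume that each $v(k)$ is independent of $(x(1),\dots,x(k),v(1),\dots,v(k-1))$. Then both conclusions of Theorem 2.1 hold.*

**Proof:** Independence was used above only to show $\|\hat\beta-\beta^*\|_\Phi=O_P(N^{-1/2})$. Since

$$\|\hat\beta-\beta^*\|_\Phi^2=\frac1N V^T\Phi(\Phi^T\Phi)^{-1}\Phi^TV\le\frac{\|\Phi^TV\|^2}{N^2\alpha_1},$$

it suffices to show $\Phi^TV=O_P(\sqrt N)$. We use a standard stopping argument. Let $\varphi_k^T$ be the $k$th row of $\Phi$. For $K>0$, let $I_k$ be the indicator of the event $\sum_{l\le k}\|\varphi_l\|^2\le KN$. The terms of $W=\sum_{k\le N}I_k\varphi_kv(k)$ are square integrable martingale differences, so

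$$E\|W\|^2=\sigma^2E\sum_{k\le N}I_k\|\varphi_k\|^2\le\sigma^2KN.$$

If $M\alpha_2\le K$, then $\operatorname{tr}\Phi^T\Phi\le KN$ and $W=\Phi^TV$. By Markov's inequality,

$$\mathrm{Prob}\{\|\Phi^TV\|>K\sqrt N\}\le\mathrm{Prob}\{M\alpha_2>K\}+\sigma^2/K.$$

By (4), the limit superior in $N$ of the right side tends to zero as $K\to\infty$. ∎

## 3. Examples

Two examples show why positivity for each $N$ separately does not suffice. In both, $q=1$, the input is deterministic, and the noise is standard Gaussian.

*The lower bound.* Let $f(x)=\beta^*x$ with $\beta^*=1$. Take $x(1)=1$ and $x(k)=0$ for $k>1$. Then $\alpha_1=\alpha_2=1/N>0$ and $\hat\beta=y(1)$. Up to a constant,

$$J(b)=\frac12(b-y(1))^2+N^{1-\epsilon}\frac{|b|}{|y(1)|}.$$

The minimizer is zero as soon as $N^{1-\epsilon}\ge y(1)^2$. Thus $\beta\to0\neq\beta^*$ almost surely, and conclusion 1) fails.

*The upper bound.* Let $f(x)=\beta_1^*x+\beta_2^*x^2$ with $\beta^*=0$, so that $S_1=\{1,2\}$ is redundant. Take $x(2m-1)=m^{1-\epsilon}$ and $x(2m)=-m^{1-\epsilon}$, and let $N$ be even. Then

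$$\Phi^T\Phi=\operatorname{diag}(A,B),\qquad A=\sum_{k\le N}x(k)^2,\qquad B=\sum_{k\le N}x(k)^4.$$

Here $\alpha_1=A/N\ge1$, and $\alpha_2/\alpha_1=B/A$ is of exact order $N^{2-2\epsilon}$. We have $\hat\beta=(z_1/\sqrt A,\ z_2/\sqrt B)^T$ with $z_1,z_2$ independent standard Gaussian, and

$$J(0,t)-J(0,0)=\frac12Bt^2-\sqrt B\,z_2t+\frac{N^{1-\epsilon}}{\|\hat\beta\|}|t|.$$

If $\beta=0$, this is nonnegative for every $t$, which forces $\sqrt B\,|z_2|\,\|\hat\beta\|\le N^{1-\epsilon}$. Since $\|\hat\beta\|\ge|z_1|/\sqrt A$, it follows that

$$|z_1z_2|\le N^{1-\epsilon}\sqrt{A/B}\le C$$

for a constant $C$ independent of $N$. Hence $\mathrm{Prob}\{\beta=0\}\le\mathrm{Prob}\{|z_1z_2|\le C\}<1$ for all even $N$, and conclusion 2) fails. In particular, $o_P(N^{2-2\epsilon})$ in Theorem 2.1 cannot be replaced by $O_P(N^{2-2\epsilon})$.

## 4. Concluding remarks

Under the eigenvalue bounds (4), both conclusions of the theorem of Cheng and Bai follow from inequality (6). Evaluated at the true parameter, it gives the rate. Evaluated at the projection of the estimate, it gives the exact zeros. For noise independent of the inputs, the same proof allows the condition number to grow as $o_P(N^{2-2\epsilon})$, and this order cannot be improved.

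Only a fixed number of basis functions has been considered. The two further statements in [3], on coordinate descent and on a growing number of basis functions, are drawn there from other works and are not addressed here.
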